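\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\rmE}{\mathrm{E}}
\newcommand{\msb}{\mathsf{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}

\title{Pure differential privacy of Monte Carlo estimators\\ without convergence assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
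\maketitle

\begin{abstract}
The usual output of a Markov chain Monte Carlo (MCMC) algorithm is an ergodic average. Existing differential privacy (DP) guarantees for this output either deteriorate with the number of iterations or rest on convergence estimates that must hold for every dataset. We show that reversible chains escape both limitations. Suppose that the posterior is $\eps$-DP and that a Metropolis--Hastings chain is started within R\'enyi divergence $H$ of it. If $H$ is below $\eps^{-2}$ by a logarithmic factor, then noise of size $O(\eps)$, the order required by the exact posterior mean, gives pure DP for the average of any bounded observable. This holds however long the chain is run and whether or not it has mixed. Dimension-free versions cover Gaussian noise and adaptively chosen observables. We also prove matching negative results: (i) with Laplace noise of scale $1/\lambda$ the worst-case privacy loss is of order $\min\{\lambda,\eps(\lambda+\sqrt{\lambda H})\}$, (ii) for $H\gg\eps^{-2}$ the average can reveal the dataset, (iii) the guarantees fail for non-reversible chains.
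\end{abstract}

\section{Introduction}
A sample from a Bayesian posterior can be differentially private \cite{dwork} with no further randomisation, provided that no observation has much influence on the likelihood \cite{mcsherry,wang,zhou}. A Bayesian analysis, however, rarely reports one sample. It reports posterior means and probabilities, each computed as an average along a Markov chain. This paper asks how much noise such an average needs.

Two strategies are available. The first makes every transition private and accumulates the cost along the path \cite{foulds,heikkila,yildirim,bertazzi}. It needs no information on convergence, but its cost is unbounded in the number of iterations, so a slow chain spends its budget before it becomes useful. The second compares the chain with its target. For estimators this was carried out by Bertazzi, Johnston, Roberts and Durmus \cite[Proposition 3.10]{bertazzi}. They obtain $(\eps,\delta)$-DP by calibrating the noise to the sensitivity of the posterior mean plus twice a high-probability bound on the Monte Carlo error, valid for all possible datasets. Such a bound is seldom known, and for a multimodal posterior it can be of order one unless the run is exponentially long. The recent framework of \cite{orbit} also derives privacy from mixing. Likewise, the standard perturbation bounds for Markov chains multiply a one-step error by a mixing time \cite{rudolf,negrea,rsq}.

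Other works concern a single state rather than an average. Pure DP is obtained from quantitative convergence in \cite{seeman,lin}, and uniform-in-time bounds for Langevin-type algorithms are proved in \cite{chourasia,altschuler,bertazzi} using convexity of the loss or of a regulariser.

\paragraph{Contributions of this work}
We show that, for reversible chains, the Monte Carlo error plays no role in the calibration of the noise.

Section~\ref{sec:main} contains the general results. They apply to Metropolis--Hastings chains and random-scan Gibbs samplers on arbitrary state spaces, and do not even require irreducibility or aperiodicity. Let the posterior be $\eps$-DP and let $H$ be the R\'enyi divergence of the initial law from it. Theorem~\ref{thm:main} shows that a scalar ergodic average with Laplace noise of scale $1/\lambda$ is $(\beps,0)$-DP for
\[
\beps=O\big(\eps\lambda+\eps\sqrt{\lambda H}\big),
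\]
whenever $\log(2/\eps)\le\lambda$ and the number of iterations is $N\ge\lambda\ge1$. The first term is the cost of releasing the exact posterior mean. The second is the whole price of replacing it with an MCMC estimate. With Student noise this price drops to $\eps\sqrt{H\log\lambda}$ (Corollary~\ref{cor:student}). Theorem~\ref{thm:dimfree} treats vector-valued observables with no dependence on their dimension, and lets an analyst query one stored run interactively. Theorem~\ref{thm:lower} and Proposition~\ref{prop:nonrev} show that the bound is sharp and that reversibility cannot be dropped.

Section~\ref{sec:key} presents the estimate behind these results, and Section~\ref{sec:nonconvex} applies them to non-convex losses.

Several ingredients of the proof have precedents. The split of a perturbation into a part on states and a part on edges, and the control of the latter by entropy production, are used for steady states in stochastic thermodynamics \cite{owen,ptaszynski}. Playing a process against its time reversal goes back to \cite{follmer,lyonszheng}, and stability of symmetric diffusion semigroups is studied in \cite{chen}. The difficulty here is that the chain together with its running sum is not reversible, and that pure DP requires relative bounds on arbitrarily rare events.

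\section{Preliminaries}
Datasets $\D$ range over a set with a symmetric adjacency relation. The posterior $\pi_\D$ is a probability measure on a standard Borel space $\rmE$. The letter $C$ denotes universal constants, whose values may change from line to line.

\begin{definition}
A family of finite measures $(\mu_\D)$ is $(\eps,\delta)$-DP if $\mu_\D(\msb)\le e^\eps\mu_{\D'}(\msb)+\delta$ for all adjacent $\D,\D'$ and measurable $\msb$. A randomised algorithm is $(\eps,\delta)$-DP if the family of its output laws is. The case $\delta=0$ is called pure DP, or $\eps$-DP.
\end{definition}

We consider chains $(X_n^\D)_{n\ge0}$ with transition kernel
\begin{equation}\label{eq:kernel}
P_\D(x,\dd y)=J_\D(x,\dd y)+(1-J_\D(x,\rmE))\,\delta_x(\dd y),
\end{equation}
where $J_\D$ is a sub-Markov kernel whose \emph{flow} $\Phi_\D(\dd x,\dd y)=\pi_\D(\dd x)J_\D(x,\dd y)$ is symmetric. Every $\pi_\D$-reversible kernel has this form, with $J_\D=P_\D$. For Metropolis--Hastings with proposal $R_\D$ we let $J_\D$ describe the accepted moves. Then $\Phi_\D$ is the minimum of the measure $\pi_\D(\dd x)R_\D(x,\dd y)$ and its transpose \cite{tierney}.

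Fix a norm on $\R^q$, an observable $f:\rmE\to\R^q$ with $\sup_x\|f(x)\|\le1$, a run length $N$ and a burn-in $0\le N_0\le N/2$. None of these depends on the data. The Monte Carlo estimator of $\pi_\D(f)$ is
\begin{equation}\label{eq:F}
F^\D=\frac1{N-N_0}\sum_{n=N_0+1}^N f(X_n^\D).
\end{equation}
It is released through a Markov kernel $\M$ on $\R^q$, and the path is kept secret. We use the following variant of metric privacy \cite{chatzi}.

\begin{definition}
A function $b:\R^q\to[0,\infty)$ is \emph{$(\lambda,\omega)$-regular} if
\[
b(z)\le e^{\min\{\lambda\|z-z'\|,\ \omega\}}\,b(z')\qquad\text{whenever }\|z-z'\|\le2 .
\]
A mechanism $\M$ is $(\lambda,\omega)$-regular if $\M(\cdot,\msb)$ is, for every measurable $\msb$.
\end{definition}

A regular function is either identically zero or has a $\lambda$-Lipschitz logarithm, and $\omega$ can always be replaced by $\min\{\omega,2\lambda\}$. Adding independent noise with a regular density is a regular mechanism. For $q=1$, Laplace noise of scale $1/\lambda$ is $(\lambda,2\lambda)$-regular. By \emph{Student noise} we mean the density proportional to $(1+\lambda^2y^2/4)^{-2}$. It has standard deviation $2/\lambda$ and is $(\lambda,4\log(1+\lambda))$-regular, because $2|u|\le1+u^2$ and $1+(u+t)^2\le(1+u^2)(1+|t|)^2$.

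\section{From reversibility to differential privacy}\label{sec:main}

\subsection{Assumptions on the chain}
The first assumption concerns a single move at equilibrium.

\begin{assumption}\label{ass:flow}
The kernels are of the form \eqref{eq:kernel}, and both families $(\pi_\D)$ and $(\Phi_\D)$ are $(\eps,\delta_0)$-DP.
\end{assumption}

For standard samplers it follows from the privacy of the posterior.

\begin{proposition}\label{prop:mh}
\begin{enumerate}
\item[(i)] If the family $\pi_\D(\dd x)R_\D(x,\dd y)$ is $(\eps,\delta)$-DP, then Metropolis--Hastings satisfies Assumption~\ref{ass:flow} with parameters $(\eps,2\delta)$. In particular, this holds if the posterior is $(\eps,\delta)$-DP and the proposal does not use the data.
\item[(ii)] If the posterior is $\eps$-DP, then the random-scan Gibbs sampler with fixed selection probabilities satisfies Assumption~\ref{ass:flow} with parameters $(3\eps,0)$.
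\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:mh}.
\end{proof}

The second assumption bounds the R\'enyi divergence of order two of the initial law from the posterior.

\begin{assumption}\label{ass:start}
The initial law $\nu$ does not depend on the data. For every $\D$ one has $\nu\ll\pi_\D$ and $\int(\dd\nu/\dd\pi_\D)\,\dd\nu\le e^H$.
\end{assumption}

Neither assumption restricts the mixing time. When $\nu$ is the prior, one can take for $H$ the oscillation of the log-likelihood.

\subsection{Privacy of ergodic averages}
Our benchmark is the exact posterior mean. If the posterior is $\eps$-DP, then $\|\pi_\D(f)-\pi_{\D'}(f)\|$ is at most $2\tanh(\eps/2)\le\eps$, and the first bound can be attained. A $(\lambda,\omega)$-regular mechanism applied to $\pi_\D(f)$ is therefore $\eps\lambda$-DP. Our main result says what happens when it is applied to $F^\D$.

\begin{theorem}\label{thm:main}
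Suppose Assumptions~\ref{ass:flow} and~\ref{ass:start} hold with $0<\eps\le1$ and $\delta_0=0$. Let $\M$ be $(\lambda,\omega)$-regular with $\lambda\ge1$. Then, for every $N\ge\lambda$, releasing a draw from $\M(F^\D,\cdot)$ is $(\beps,0)$-DP with
\[
\beps=C\eps\Big(\lambda+\sqrt{\omega\,\big(H+q\log(2/\eps)\big)}\Big).
\]
\end{theorem}
\begin{proof}
We apply Proposition~\ref{prop:key} below to the function $\M(\cdot,\msb)$. The details are in Appendix~\ref{app:main}.
\end{proof}

The condition $N\ge\lambda$ only asks that the noise be no smaller than the weight of one iteration. Heavy-tailed noise has a small $\omega$, and this brings us back to the benchmark.

\begin{corollary}\label{cor:student}
Under the assumptions on the chain in Theorem~\ref{thm:main}, let $q=1$ and suppose that the target level $\beps$ satisfies
\[
C\eps\sqrt{\big(H+\log(2/\eps)\big)\log(2/\eps)}\le\beps\le1 .
\]
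Then, for every $N\ge1/\eps$, adding Student noise of standard deviation $C'\eps/\beps$ to $F^\D$ is $(\beps,0)$-DP. Here $C$ and $C'$ are universal.
\end{corollary}
\begin{proof}
Let $C_0\ge1$ be the constant in Theorem~\ref{thm:main}, and take $\lambda=\beps/(2C_0\eps)\le1/\eps$. Then $\omega\le4\log(2/\eps)$. For $C$ large, $\lambda\ge1$ and each term in the theorem is at most $\beps/2$.
\end{proof}

The term $q\log(2/\eps)$ disappears when the noise splits into two independent halves.

\begin{theorem}\label{thm:dimfree}
Suppose Assumptions~\ref{ass:flow} and~\ref{ass:start} hold with $\delta_0=0$, and let $L$ be independent of the chain.
\begin{enumerate}
\item[(i)] Let $L$ be the sum of two independent variables with a $(\lambda,\omega)$-regular density $\varphi$, where $1\le\lambda\le N$. Then $F^\D+L$ is $(\beps,0)$-DP with
\[
\beps=C\eps\big(\lambda+\sqrt{\omega H}\big).
\]
If $\varphi$ is a product density and the norm is the supremum norm, the same holds when each coordinate of $f$ is chosen after seeing the previous coordinates of the output.
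\item[(ii)] Let the norm be Euclidean, $L\sim\mathcal N(0,\sigma^2\mathrm{Id})$ and $\delta\in(0,1)$, with $1\le2\sqrt{\log(1/\delta)}/\sigma\le N$. Then $F^\D+L$ is $(\beps,e^{\beps}\delta)$-DP with
\[
\beps=C\eps\sqrt{\log(1/\delta)}\,\big(\sigma^{-1}+\sqrt H\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
One half of the noise serves as the auxiliary variable of Proposition~\ref{prop:key}, and the other makes the test function regular. See Appendix~\ref{app:dimfree}.
\end{proof}

The adaptive statement covers, for instance, posterior quantiles found by bisection on a single run. It does not follow from composition, because the answers share a secret path.

Approximate privacy of the posterior can be accommodated as follows.

\begin{proposition}\label{prop:approx}
Let $\delta_0>0$. Every guarantee $(\beps,\bar\delta)$ of Theorems~\ref{thm:main} and~\ref{thm:dimfree}, computed with $H+\log2$ in place of $H$, remains valid with $\bar\delta$ increased by $2(1+e^{\beps})\sqrt{Ne^H\delta_0}$.
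\end{proposition}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\subsection{Negative results}
We now show that the dependence on $H$ is real. The examples below have $q=1$, $N_0=0$ and two adjacent datasets $\D,\D'$.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1$. For each of the following statements there is a Metropolis--Hastings algorithm on a finite space, with a symmetric data-independent proposal, that satisfies Assumptions~\ref{ass:flow} and~\ref{ass:start} with $\delta_0=0$ and has the stated property for some $f:\rmE\to[0,1]$.
\begin{enumerate}
\item[(i)] Given $H\ge1$ and $\lambda\ge40\log(2/\eps)$: for some $N\ge\lambda$, adding Laplace noise of scale $1/\lambda$ to $F^\D$ is $(\beps,0)$-DP only if
\[
\beps\ge C^{-1}\min\big\{\lambda,\ \eps(\lambda+\sqrt{\lambda H})\big\}.
\]
\item[(ii)] Given $H\ge24$: for some $N$, both $\PE|F^\D-1|$ and $\PE|F^{\D'}|$ are at most $3e^{-\eps^2H/2400}$.
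\end{enumerate}
\end{theorem}
\begin{proof}
The main example descends a binary tree of depth of order $H$, makes a slightly biased choice at each level, and is then trapped. See Appendix~\ref{app:lower}.
\end{proof}

The Laplace mechanism is always $2\lambda$-DP, so (i) matches Theorem~\ref{thm:main} up to a constant. By (ii), once $H\gg\eps^{-2}$ no accurate release of $F^\D$ is private in general. For $\beps=1$, the range of $H$ in Corollary~\ref{cor:student} is thus optimal up to a logarithm.

Without reversibility, even a stationary start does not help.

\begin{proposition}\label{prop:nonrev}
Let $0<\eps\le1$ and $\beps<\lambda$. There are two Markov kernels on a finite space with $e^{-\eps}P_\D\le P_{\D'}\le e^\eps P_\D$, both preserving the uniform law $\nu$, with the following property. For some $f:\rmE\to[-1,1]$ and $N\ge\lambda$, the estimator $F^\D$ started from $\nu$, plus Laplace noise of scale $1/\lambda$, is not $(\beps,0)$-DP.
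\end{proposition}
\begin{proof}
See Appendix~\ref{app:nonrev}.
\end{proof}

\begin{remark}
The average can be private although the states of the chain are not. Take $\rmE=\{0,1\}$, $X_0=0$ and the proposal that always switches state. Let $\pi_\D$ be uniform and $\pi_{\D'}(0)=e^{-\eps}/2$. Theorem~\ref{thm:main} applies with $H=2$. Yet $X^\D_{2n}=0$ always, while $\PP(X_{2n}^{\D'}=1)>1/2$ for large $n$. Hence $X_{2n}$ is not $(\beps,1/2)$-DP for any $\beps$.
\end{remark}

\section{Characterising the sensitivity of ergodic averages}\label{sec:key}
Consider two chains of the form \eqref{eq:kernel}, given by $(\pi_0,\Phi_0)$ and $(\pi_1,\Phi_1)$. For later use we only ask that $\pi_0$ and $\pi_1$ have mass at most one. Suppose that
\begin{equation}\label{eq:pair}
\pi_1=e^h\pi_0,\qquad\Phi_1=e^\kappa\Phi_0,\qquad|h|,|\kappa|\le\eps,\qquad\int\frac{\dd\nu}{\dd\pi_i}\,\dd\nu\le e^H\quad(i=0,1),
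\end{equation}
with $\kappa$ symmetric. Adjacent datasets give such a pair when $\delta_0=0$. For $\theta\in[0,1]$ set $\pi_\theta=e^{\theta h}\pi_0$ and $\Phi_\theta=e^{\theta\kappa}\Phi_0$. Let $\PE_\theta$ refer to the corresponding chain started from $\nu$, and define $F$ by \eqref{eq:F}.

Let $Z$ be an independent auxiliary variable with density $\varphi$ on $\R^q$, and let $r_\theta(s)=\PE_\theta\varphi(s-F)$ be the density of $F+Z$. For a positive bounded function $b$, put
\[
p(\theta)=\PE_\theta\,b(F+Z),\qquad
I(\theta)=\frac1{p(\theta)}\PE_\theta\Big[b(F+Z)\log\frac{\varphi(Z)}{r_\theta(F+Z)}\Big].
\]
The quantity $I(\theta)$ is a weighted average over $s$ of the Kullback--Leibler divergence of the law of the path given $F+Z=s$ from its unconditional law. It is therefore non-negative, and it measures how much $F+Z$ says about the path.

\begin{proposition}\label{prop:key}
Assume \eqref{eq:pair}, and let $b$ be positive, bounded and $(\lambda,\omega)$-regular with $1\le\lambda\le N$. Then $p$ is continuously differentiable, and whenever $I(\theta)<\infty$,
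\[
\Big|\frac{\dd}{\dd\theta}\log p(\theta)\Big|\le C\eps\Big(\lambda+\sqrt{\omega\,(H+I(\theta))}\Big).
\]
\end{proposition}
\begin{proof}
The complete argument is in Appendix~\ref{app:key}; we outline it here. The derivative is a sum of $N$ terms, and each has two parts.

Changing $\pi$ at fixed flow only changes how long the chain waits in each state. One extra wait moves $F$ by $O(1/N)$, so these parts total $O(\eps\lambda)$.

The change in the flow is symmetric. After pairing consecutive times, it multiplies the product of two increments, one of a function evolving forwards in time and one of a function evolving backwards. We start the running sum at $Z$, so that it has a density. Updating the sum preserves Lebesgue measure, and as a result the squared increments are bounded by entropies that telescope. The two totals are at most $\omega$ and $H+\omega+I$, and the Cauchy--Schwarz inequality concludes.
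\end{proof}

One consequence is a perturbation bound for the estimator itself, with no added noise and no spectral gap.

\begin{corollary}
Under the assumptions on the chain in Theorem~\ref{thm:main}, for every $N\ge1$ and adjacent $\D,\D'$ there is a coupling with
\[
\PE\|F^\D-F^{\D'}\|\le C\eps\sqrt{H+q\log(2/\eps)} .
\]
\end{corollary}
\begin{proof}
By Kantorovich duality it suffices to bound $\PE\psi(F^\D)-\PE\psi(F^{\D'})$ for $1$-Lipschitz $\psi$ with $|\psi|\le1$. Apply Theorem~\ref{thm:main} to the $(1,2)$-regular mechanism that returns $\pm1$ with probabilities $(2\pm\psi)/4$.
\end{proof}

Together with Markov's inequality, this supplies a coupling of the kind postulated in \cite[Assumption 3.6]{bertazzi}.

\section{Privacy of Metropolis--Hastings estimators in the non-convex setting}\label{sec:nonconvex}
Let $\D=(d_1,\dots,d_m)$, where adjacent datasets differ in one entry, and let $\mathcal L_\D(x)=m^{-1}\sum_i\ell(x,d_i)$. In this section the chain is Metropolis--Hastings with any proposal that does not use the data.

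\subsection{Bounded losses}

\begin{theorem}\label{thm:bounded}
Let $\ell$ be measurable with values in $[0,1]$, and let $\pi_\D\propto e^{-\beta\mathcal L_\D}\nu$ with $1\le\beta\le m/2$. Start the chain from the prior $\nu$, and take $q=1$. Suppose that $\beps\le1$ and
\[
C\beta^2(\beta+\log m)\log m\le(m\beps)^2 .
\]
Then, for every $N\ge m$, adding Student noise of standard deviation $C'\beta/(m\beps)$ to $F^\D$ is $(\beps,0)$-DP, where $C'$ is universal.
\end{theorem}
\begin{proof}
The posterior is $(2\beta/m)$-DP and $\dd\nu/\dd\pi_\D\le e^\beta$. Apply Proposition~\ref{prop:mh} and Corollary~\ref{cor:student}.
\end{proof}

\subsection{Lipschitz losses with a regulariser}
We next take the non-convex model of \cite[Assumption 5.5]{bertazzi}, without its smoothness requirements.

\begin{assumption}\label{ass:lip}
The space $\rmE$ is Euclidean and $\ell(x,d)=w(x,d)+K(x)$, where each $w(\cdot,d)$ is $c$-Lipschitz and $K$ is $a$-strongly convex.
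\end{assumption}

\begin{theorem}\label{thm:lip}
Suppose Assumption~\ref{ass:lip} holds. Let $\pi_\D\propto e^{-\beta\mathcal L_\D}$, $\nu\propto e^{-\beta K}$ and $\Lambda=\beta c^2/a$. Equip $\R^q$ with the Euclidean norm, and let $0<\sigma\le1$, $0<\delta\le1/e$ and $N\ge2\sqrt{\log(1/\delta)}/\sigma$. Then $F^\D+\mathcal N(0,\sigma^2\mathrm{Id})$ is $(\beps,11e^{\beps}\delta)$-DP with
\[
\beps=\frac Cm\Big(\frac1\sigma+\sqrt\Lambda\Big)\sqrt{\Lambda\,\big(\Lambda+\log(N/\delta)\big)\log(1/\delta)} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lip}.
\end{proof}

\subsection{Discussion of the bounds}
In both models the noise decays like $1/m$, up to logarithms, and no dimension appears. The path bounds of \cite{bertazzi} grow at least like $\sqrt N$. Theorem~\ref{thm:bounded} does not depend on $N$, and Theorem~\ref{thm:lip} depends on it through $\sqrt{\log N}$.

In both models a chain can also stay in one mode for a time exponential in $\beta$ or $\Lambda$. For shorter runs the Monte Carlo error is of order one, and so is the noise prescribed by \cite[Proposition 3.10]{bertazzi}. Our bounds are polynomial in these parameters at every admissible run length. The earlier result remains preferable when fast convergence can be certified and the sensitivity of $\pi_\D(f)$ is far below $\eps$, or when the posterior is not private.

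\section{Conclusions}
For a reversible sampler with a private target and a moderately warm start, the ergodic average needs the same order of noise as the exact posterior mean. Convergence still determines whether the estimate is accurate, but a failure to converge no longer compromises privacy.

The results have limits. We have not optimised the constants, and the observables must be bounded or clipped. The unadjusted Langevin algorithm and its stochastic gradient variant are not reversible and are not covered. By Proposition~\ref{prop:nonrev}, an extension to them would have to use more than the privacy of their invariant laws and transitions.

\appendix

\section{Proofs and auxiliary results for Section~\ref{sec:key}}\label{app:key}
We may assume $\omega\le2\lambda$. Put $\tau=4\lambda/N\le4$.

\subsection{A formula for the derivative}
The sub-Markov kernel associated with $(\pi_\theta,\Phi_\theta)$ is
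\[
J_\theta(x,\dd y)=e^{\theta(\kappa(x,y)-h(x))}J_0(x,\dd y).
\]
We set $J_0(x,\cdot)=0$ on the $\pi_0$-null set where this formula gives $J_1(x,\rmE)>1$. Since $\nu\ll\pi_0$, this does not change the laws of the two chains. The quantities $J_\theta(x,\rmE)$, $\pi_\theta(\rmE)$ and $\int(\dd\nu/\dd\pi_\theta)\dd\nu$ are convex in $\theta$. On $[0,1]$ they are therefore at most $1$, $1$ and $e^H$ respectively.

The map $\theta\mapsto P_\theta$ is continuously differentiable in the operator norm on bounded functions. From now on we fix $\theta$ and omit it from the notation. The derivative is
\begin{equation}\label{eq:Pdot}
\dot Pw=\Gamma w-h\,(Pw-w),\qquad
\Gamma w(x)=\int\kappa(x,y)\,(w(y)-w(x))\,J(x,\dd y).
\end{equation}
Let $\bar\Phi(\dd x,\dd y)=\pi(\dd x)P(x,\dd y)$. This measure is symmetric, has marginals $\pi$, and dominates $\Phi$. Kernels act on the first argument of functions on $\rmE\times\R^q$, and $\langle u,v\rangle=\int uv\,\dd\pi\,\dd s$.

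Let $g_n=f/(N-N_0)$ for $N_0<n\le N$, and $g_n=0$ for all other $n\ge0$. Set $S_n=Z+\sum_{i\le n}g_i(X_i)$, so that $S_0=Z$ and $S_N=F+Z$. Starting from $u_0(x,s)=\frac{\dd\nu}{\dd\pi}(x)\varphi(s)$ and $v_N(x,s)=b(s)$, define $u_n$ and $v_n$ for $0\le n\le N$ by
\begin{equation}\label{eq:rec}
u_{n+1}(y,s+g_{n+1}(y))=(Pu_n)(y,s),\qquad
v_n(y,s)=(Pv_{n+1})(y,s+g_{n+1}(y)).
\end{equation}
By induction, $u_n$ and $Pu_n$ are the densities of $(X_n,S_n)$ and $(X_{n+1},S_n)$ with respect to $\pi\otimes\dd s$. This uses the symmetry of $\bar\Phi$ and the translation invariance of Lebesgue measure. Moreover, with $\PE_y$ referring to the chain started at $y$,
\begin{equation}\label{eq:v}
v_n(y,s)=\PE_y\,b\Big(s+\sum_{i\ge0}g_{n+1+i}(X_i)\Big).
\end{equation}
This is the conditional expectation of $b(S_N)$ given $X_{n+1}=y$ and $S_n=s$. The Markov property and the product rule give
\begin{equation}\label{eq:pdot}
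p=\langle u_n,Pv_n\rangle=\langle Pu_n,v_n\rangle\quad(0\le n\le N),\qquad
\dot p=\sum_{n=0}^{N-1}\langle u_n,\dot Pv_n\rangle .
\end{equation}
In integrals over $(x,y,s)$ we omit the argument $s$ when it is not shifted.

\subsection{Shifting time by one step}

\begin{lemma}\label{lem:shift}
For $0\le n<N$ and all $x,y,s$, both $Pv_n(x,s)$ and $v_{n+1}(x,s+g_{n+1}(y))$ lie between $e^{-\tau}v_n(x,s)$ and $e^\tau v_n(x,s)$.
\end{lemma}
\begin{proof}
By \eqref{eq:v}, the two quantities equal $\PE_xb(s+\Sigma)$ with, respectively,
\[
\Sigma=\sum_{i\ge1}g_{n+i}(X_i)\qquad\text{and}\qquad\Sigma=g_{n+1}(y)+\sum_{i\ge0}g_{n+2+i}(X_i).
\]
Each of these differs from the sum in \eqref{eq:v} by at most
\[
\|g_{n+1}\|_\infty+\sum_{j>n}\|g_{j+1}-g_j\|_\infty\le\sum_{j\ge0}\|g_{j+1}-g_j\|_\infty\le\frac2{N-N_0}\le\frac4N,
\]
where we used $g_0=0$. The claim follows because $\log b$ is $\lambda$-Lipschitz.
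\end{proof}

\subsection{Two entropy bounds}
Define
\begin{align*}
A_n&=\frac1p\int u_n(x)\Big(\sqrt{v_n(y)}-\sqrt{Pv_n(x)}\Big)^2\,\bar\Phi(\dd x,\dd y)\,\dd s,\\
B_n&=\frac1p\int v_n(y)\Big(\sqrt{u_n(x)}-\sqrt{Pu_n(y)}\Big)^2\,\bar\Phi(\dd x,\dd y)\,\dd s .
\end{align*}
Note that $A_N=0$, since $v_N$ does not depend on the state.

\begin{lemma}\label{lem:entropy}
One has $\sum_{n<N}A_n\le\omega$ and $\sum_{n<N}B_n\le\min\{2N,\ H+\omega+I\}$.
\end{lemma}
\begin{proof}
Let $\dd\QQ=p^{-1}b(S_N)\,\dd\PP$. By \eqref{eq:pdot}, the three functions
\[
u_n(x)v_n(y)/p,\qquad u_n(x)Pv_n(x)/p,\qquad Pu_n(y)v_n(y)/p
\]
are probability densities with respect to $\bar\Phi\otimes\dd s$. The first is the density of $(X_n,X_{n+1},S_n)$ under $\QQ$. For probability densities $\rho,\rho'$, the integral $\int(\sqrt\rho-\sqrt{\rho'})^2$ is at most $2$ and at most $\int\rho\log(\rho/\rho')$. Hence $B_n\le2$ and, using \eqref{eq:rec},
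\[
A_n\le\PE_\QQ\log\frac{Pv_{n+1}(X_{n+1},S_{n+1})}{Pv_n(X_n,S_n)},\qquad
B_n\le\PE_\QQ\log\frac{u_n(X_n,S_n)}{u_{n+1}(X_{n+1},S_{n+1})}.
\]
These log-likelihood ratios have integrable negative parts, so we can sum them inside the expectations.

The first sum telescopes to the logarithm of $b(F+Z)/Pv_0(X_0,Z)$. This ratio is at most $e^\omega$, because $Pv_0(x,s)=\PE_xb(s+F)$ and any two values of $F$ are within distance $2$.

The second sum telescopes to
\[
\log\frac{\dd\nu}{\dd\pi}(X_0)+\log\frac{\varphi(Z)}{r(S_N)}+\log\frac{r(S_N)}{u_N(X_N,S_N)} .
\]
The middle term has $\QQ$-expectation $I$. The law of the path under $\QQ$ has density $p^{-1}\int b(F+z)\varphi(z)\dd z\le e^\omega$ with respect to its law under $\PP$. Therefore $\PE_\QQ[\frac{\dd\nu}{\dd\pi}(X_0)]\le e^{\omega+H}$. Finally,
\[
\PE_\QQ\frac{r(S_N)}{u_N(X_N,S_N)}\le\frac1p\int r(s)b(s)\,\pi(\dd x)\,\dd s=\pi(\rmE)\le1 .
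\]
By Jensen's inequality, the first and last terms have expectations at most $\omega+H$ and $0$.
\end{proof}

\begin{lemma}\label{lem:delta}
Let
\[
\Delta_n=\frac1p\int\big(u_n(x)+Pu_n(y)\big)\Big(\sqrt{v_n(y)}-\sqrt{v_n(x)}\Big)^2\,\bar\Phi(\dd x,\dd y)\,\dd s .
\]
Then $\sum_{n<N}\Delta_n\le4\omega+C\lambda^2/N$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:shift} gives $(\sqrt{Pv_n}-\sqrt{v_n})^2\le C\tau^2Pv_n$. The part of $\Delta_n$ with weight $u_n(x)$ is thus at most $2A_n+C\tau^2$.

For the other part write $\tilde v=v_{n+1}(x,s+g_{n+1}(y))$. In the definition of $A_{n+1}$, exchange $x$ and $y$ and translate $s$ by $g_{n+1}(y)$. Do the same in the identity $\langle u_{n+1},Pv_{n+1}\rangle=p$. By \eqref{eq:rec} we obtain
\[
A_{n+1}=\frac1p\int Pu_n(y)\Big(\sqrt{\tilde v}-\sqrt{v_n(y)}\Big)^2\dd\bar\Phi\,\dd s,\qquad
\int Pu_n(y)\,\tilde v\,\dd\bar\Phi\,\dd s=p .
\]
Lemma~\ref{lem:shift} gives $(\sqrt{\tilde v}-\sqrt{v_n(x)})^2\le C\tau^2\tilde v$. The part with weight $Pu_n(y)$ is thus at most $2A_{n+1}+C\tau^2$. Now sum over $n$ and use Lemma~\ref{lem:entropy}.
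\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}
Put $G_n=\langle u_n,\Gamma v_n\rangle$ and $G_n'=\langle Pu_n,\Gamma v_n\rangle$.

\emph{Step 1: waiting times.} Lemma~\ref{lem:shift} gives $|\langle u_n,h(Pv_n-v_n)\rangle|\le\eps(e^\tau-1)p$. By \eqref{eq:Pdot} and \eqref{eq:pdot},
\begin{equation}\label{eq:step1}
\Big|\dot p-\sum_{n<N}G_n\Big|\le C\eps\lambda p .
\end{equation}

\emph{Step 2: pairing consecutive times.} The symmetry of $\Phi$ and $\kappa$, together with \eqref{eq:rec}, gives
\begin{align*}
G_n'&=\int\kappa(x,y)\,Pu_n(y)\,\big(v_n(x)-v_n(y)\big)\,\dd\Phi\,\dd s,\\
G_{n+1}&=\int\kappa(x,y)\,Pu_n(y)\,\big(v_{n+1}(x,s+g_{n+1}(y))-v_{n+1}(y,s+g_{n+1}(y))\big)\,\dd\Phi\,\dd s .
\end{align*}
By Lemma~\ref{lem:shift},
\[
|G_{n+1}-G_n'|\le\eps(e^\tau-1)\langle Pu_n,Pv_n+v_n\rangle\le\eps(e^{2\tau}-1)p .
\]
Also $G_N=0$ and $|G_0|\le\eps\langle u_0,Pv_0+v_0\rangle\le\eps(1+e^\tau)p$. Since $\lambda\ge1$, we conclude that
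\begin{equation}\label{eq:step2}
\Big|\sum_{n<N}G_n-\frac12\sum_{n<N}(G_n+G_n')\Big|\le C\eps\lambda p .
\end{equation}

\emph{Step 3: a product of two increments.} We have
\[
G_n+G_n'=\int\kappa(x,y)\,\big(u_n(x)-Pu_n(y)\big)\big(v_n(y)-v_n(x)\big)\,\dd\Phi\,\dd s .
\]
For non-negative numbers $U,U',V,V'$, set $t=|\sqrt V-\sqrt{V'}|$. Then $|V-V'|\le2t\sqrt V+t^2$. Moreover $|U-U'|$ is bounded both by $|\sqrt U-\sqrt{U'}|\sqrt{2(U+U')}$ and by $U+U'$. Hence
\[
|U-U'|\,|V-V'|\le\sqrt8\,\Big(\sqrt V\,|\sqrt U-\sqrt{U'}|\Big)\Big(t\sqrt{U+U'}\Big)+(U+U')t^2 .
\]
Apply this with $(U,U',V,V')=(u_n(x),Pu_n(y),v_n(y),v_n(x))$. Using $\Phi\le\bar\Phi$ and the Cauchy--Schwarz inequality,
\[
|G_n+G_n'|\le\eps p\big(\sqrt{8B_n\Delta_n}+\Delta_n\big).
\]
Let $B=\sum_{n<N}B_n$. Lemma~\ref{lem:delta} gives $\sum_{n<N}\Delta_n\le C\lambda$ and
\[
\sum_{n<N}\sqrt{B_n\Delta_n}\le2\sqrt{\omega B}+C\lambda\sqrt{B/N}\le2\sqrt{\omega(H+\omega+I)}+C\lambda,
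\]
where the last step uses both bounds on $B$ in Lemma~\ref{lem:entropy}. Since $\omega\le2\lambda$, combining this with \eqref{eq:step1} and \eqref{eq:step2} proves the proposition. \qed

\section{Proofs for Section~\ref{sec:main}}
In the proofs of the upper bounds we fix adjacent $\D,\D'$, identify them with $\theta=0$ and $\theta=1$, and assume $\omega\le2\lambda$.

\subsection{Proof of Proposition~\ref{prop:mh}}\label{app:mh}
For (i), let $\mu_\D=\pi_\D(\dd x)R_\D(x,\dd y)$. Its first marginal $\pi_\D$ is $(\eps,\delta)$-DP. Since $\Phi_\D=\mu_\D\wedge\mu_\D^\top$,
\[
(\Phi_\D-e^\eps\Phi_{\D'})_+\le(\mu_\D-e^\eps\mu_{\D'})_++(\mu_\D^\top-e^\eps\mu_{\D'}^\top)_+,
\]
and the right-hand side has mass at most $2\delta$.

For (ii), take $J_\D=P_\D$. The likelihood ratio of a full conditional is the joint likelihood ratio divided by a marginal one, so it lies in $[e^{-2\eps},e^{2\eps}]$. Therefore $\Phi_\D\le e^{3\eps}\Phi_{\D'}$. \qed

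\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $b=\M(\cdot,\msb)$, which we may assume positive. Let $Z$ be uniform on the centred ball of radius $\eps$, whose volume we call $V$. Then $F+Z$ lies in the ball of radius $2$, where $b$ varies by a factor of at most $e^{2\omega}$. By Jensen's inequality,
\[
I(\theta)\le\log\Big(\frac1V\int_{\|s\|\le2}\frac{b(s)}{p(\theta)}\,\dd s\Big)\le2\omega+q\log(2/\eps).
\]
Integrating Proposition~\ref{prop:key} over $\theta\in[0,1]$ bounds $|\log p(0)-\log p(1)|$ by a quantity of the stated form. The probability $\PE_\theta b(F)$ of an output in $\msb$ is within a factor $e^{\lambda\eps}$ of $p(\theta)$, which adds $2\lambda\eps$ to the bound. \qed

\subsection{Proof of Theorem~\ref{thm:dimfree}}\label{app:dimfree}
(i) A regular density is positive and bounded. The output density at $y$ equals $p(\theta)$ for $b(s)=\varphi(y-s)$ and $Z\sim\varphi$. Regularity gives $r_\theta(F+Z)\ge e^{-\omega}\varphi(Z)$, so $I(\theta)\le\omega$. Proposition~\ref{prop:key} then bounds the ratio of the two output densities at every $y$.

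In the adaptive case, condition on the analyst's own randomness. A fixed output $y$ determines all coordinates of $f$. Since the noise coordinates are independent, the density at $y$ is given by the same formula for that $f$, and the same bound applies.

(ii) We use twice the following consequence of Jensen's inequality. If $\PE e^{tW}\le e^{t^2s^2/2}$ for all $t$ and $\dd\QQ/\dd\PP\le1/\delta$, then
\begin{equation}\label{eq:subg}
\PE_\QQ W\le s\sqrt{2\log(1/\delta)} .
\end{equation}
Write $L=Z+Z'$ with independent Gaussian halves of variance $\sigma_1^2=\sigma^2/2$ per coordinate. Put $\lambda=2\sqrt{\log(1/\delta)}/\sigma$, $b_0(s)=\PP(s+Z'\in\msb)$ and $b=\max\{b_0,\delta\}$. Where $b_0\ge\delta$, the gradient
\[
\nabla\log b_0(s)=\sigma_1^{-2}\,\PE[Z'\mid s+Z'\in\msb]
\]
has norm at most $\lambda$ by \eqref{eq:subg}. Thus $b$ is $(\lambda,\omega)$-regular with $\omega=\min\{2\lambda,\log(1/\delta)\}$.

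Jensen's inequality gives $\log r_\theta(s)\ge\PE_\theta\log\varphi(s-F)$, and therefore
\[
\log\frac{\varphi(Z)}{r_\theta(F+Z)}\le\frac{Z\cdot(F-\PE_\theta F)+2}{\sigma_1^2}.
\]
Since $b/p\le1/\delta$, we can apply \eqref{eq:subg} with $s=2\sigma_1$ to get $I(\theta)\le2\lambda+4/\sigma^2$. Hence $\omega I(\theta)\le5\lambda^2$. Proposition~\ref{prop:key} yields $p(0)\le e^{\beps}p(1)$, and $b_0\le b\le b_0+\delta$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}
Define $\pi_0=\pi_\D\wedge e^\eps\pi_{\D'}$ and $\Phi_0=\Phi_\D\wedge e^\eps\Phi_{\D'}$, and define $\pi_1,\Phi_1$ by exchanging the datasets. Each $\Phi_i$ is symmetric with marginal at most $\pi_i$, so it defines a chain of the form \eqref{eq:kernel}. As $\pi_i\ge\pi_\D\wedge\pi_{\D'}$, condition \eqref{eq:pair} holds with $H+\log2$. The two preceding proofs use nothing else about the chains, so they apply to this pair.

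It remains to compare $P_0$ with $P_\D$. Let $\chi(x)=\sup_\msb|P_\D(x,\msb)-P_0(x,\msb)|$, which is at most $|J_\D-J_0|(x,\rmE)$. Then
\[
\int\chi\,\dd\pi_0\le(\pi_\D-\pi_0)(\rmE)+(\Phi_\D-\Phi_0)(\rmE^2)\le2\delta_0 .
\]
Couple the two chains until they first disagree. From a common start $x$, the total variation distance between their paths is at most $t(x)=\min\{1,\sum_{n<N}P_0^n\chi(x)\}$. By invariance, $\int t^2\dd\pi_0\le2N\delta_0$. The Cauchy--Schwarz inequality gives
\[
\int t\,\dd\nu\le\sqrt{2e^H}\sqrt{2N\delta_0}=:\zeta .
\]
The same holds for $P_1$ and $P_{\D'}$. Replacing the two modified chains by the original ones therefore adds at most $(1+e^{\beps})\zeta$ to $\bar\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We write $+$ and $-$ for the two datasets.

\begin{lemma}\label{lem:tree}
Let $n\ge1$ and $N=\lceil e^{8n}\rceil$. There are a Metropolis--Hastings algorithm as in Theorem~\ref{thm:lower} with $H=12n$, and a function $Y\in\{\pm1\}^n$ of its trajectory, with two properties. Under dataset $\pm$, the coordinates of $Y$ are independent, with odds at least $e^{\eps/3}$ in favour of $\pm1$. For each $\mathsf U\subset\{\pm1\}^n$ there is an $f:\rmE\to[0,1]$ with $\PE_\pm|F-\mathbf 1_{\mathsf U}(Y)|\le2e^{-2n}$.
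\end{lemma}
\begin{proof}
Take the binary tree of depth $n$, and label the two edges below each internal vertex by $+$ and $-$. The leaves are then identified with $\{\pm1\}^n$. Subdivide each edge by a new vertex, called a gate. Give weight $1$ to internal vertices and weight $W=Ne^{2n}$ to leaves. A gate has weight $1$ if its label agrees with the dataset, and $e^{-\eps}$ otherwise.

Let $\pi_\pm$ be proportional to the weights. The total weight is the same for both datasets and is at most $2^n(W+3)\le e^{12n}$. Start at the root, propose each neighbour with probability $1/3$, and otherwise stay. By Proposition~\ref{prop:mh}, both assumptions hold.

Let $T$ be the hitting time of the leaves and $Y=X_T$. The probability that $Y$ lies below a given edge is the unit electrical current through that edge, flowing from the root to the leaves \cite[Chapter 2]{lyonsperes}. In suitable units, a subdivided edge has resistance $1$ if its label agrees with the dataset and $e^\eps$ otherwise. The resistance $R$ from a tree vertex to the leaves below it depends only on its depth, and $R\le e^\eps$ by induction from the leaves. At each level the current therefore splits in a fixed ratio
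\[
\frac{e^\eps+R}{1+R}\ge\frac{2e^\eps}{1+e^\eps}\ge e^{\eps/3}.
\]
This proves the first property.

From any state that is not a leaf, the chain moves down with probability at least $1/(3e)$. Hence $\PE T\le2n(3e)^{2n}\le e^{6n}$. It leaves a leaf with probability at most $1/W$ per step. For $f=\mathbf 1_{\mathsf U}$ we obtain $\PE|F-f(Y)|\le\PE T/N+N/W\le2e^{-2n}$.
\end{proof}

\emph{Proof of (ii).} Take $n=\lfloor H/12\rfloor\ge H/24$ and $\mathsf U=\{y:\sum_iy_i>0\}$. Under dataset $\pm$, each $\pm Y_i$ has mean at least $\tanh(\eps/6)\ge\eps/7$. By Hoeffding's inequality, $\PP_+(Y\notin\mathsf U)$ and $\PP_-(Y\in\mathsf U)$ are at most $e^{-n\eps^2/98}$. The claim follows from Lemma~\ref{lem:tree}.

\emph{Proof of (i).} Let $L$ be the Laplace noise and put
\[
M_\pm=2\,\PP_\pm(F+L\ge1)=\PE_\pm e^{-\lambda(1-F)} .
\]
Privacy requires $\beps\ge\log(M_+/M_-)$. With $H_*=\min\{H,\lambda/\eps^2\}$, the minimum in the statement is at most $\eps\lambda+\eps\sqrt{\lambda H_*}$.

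Suppose first that $H_*\le24\lambda$. Take $\rmE=\{0,1\}$, $f(x)=x$ and $\pi_\pm(1)=e^{\pm\eps/2}/(2\cosh(\eps/2))$, with uniform proposal and initial law. The assumptions hold for every $H\ge1$. By the ergodic theorem, $\log(M_+/M_-)$ tends to $\lambda\tanh(\eps/2)>\eps\lambda/3$ as $N\to\infty$, which suffices.

Otherwise use Lemma~\ref{lem:tree} with $n=\lfloor H_*/12\rfloor\ge H_*/24\ge\lambda$ and
\[
\mathsf U=\Big\{y:\sum_iy_i\ge\sqrt{\lambda n}/9\Big\},\qquad\rho_\pm=\PP_\pm(Y\in\mathsf U).
\]
The set $\mathsf U$ is increasing, so $\rho_+$ is at least its probability under fair signs. Split the coordinates into $j=\lfloor\lambda/5\rfloor\ge\lambda/10$ blocks of length at least $n/(2j)$. By the Paley--Zygmund inequality, a sum of $k$ fair signs is at least $\sqrt k/2$ with probability at least $3/32$. If this happens in every block, the total is at least $\sqrt{jn/8}\ge\sqrt{\lambda n}/9$. Thus $\rho_+\ge(3/32)^j\ge e^{-\lambda/2}$.

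For independent signs with odds $e^{\eps/3}$ and $e^{-\eps/3}$, the likelihood ratio at $y$ is $\exp(\eps\sum_iy_i/3)$. By monotonicity, $\rho_-\le e^{-z}\rho_+$ with $z=\eps\sqrt{\lambda n}/27$. Our constraints on $n$ and $\lambda$ give $\eps\le z\le\lambda/4$.

Replacing $F$ by $\mathbf 1_{\mathsf U}(Y)$ changes $M_\pm$ by at most $2\lambda e^{-2n}\le e^{-\lambda}$. Consequently
\[
\frac{M_+}{M_-}\ge\frac{\rho_+-e^{-\lambda}}{\rho_-+2e^{-\lambda}}\ge\frac{1-e^{-\lambda/2}}{e^{-z}+2e^{-\lambda/2}} .
\]
Since $e^{-\lambda/4}\le(\eps/2)^{10}$, we get $\log(M_+/M_-)\ge z-4e^{-\lambda/4}\ge z/2\ge C^{-1}\eps\sqrt{\lambda H_*}$, as required. \qed

\subsection{Proof of Proposition~\ref{prop:nonrev}}\label{app:nonrev}
Take a cycle of even length $k$, with $f=1$ on one half and $f=-1$ on the other. Let $P_\D$ be the simple random walk, and let $P_{\D'}$ move by $\pm1$ with probabilities $(1\pm\eps/2)/2$. These kernels have the required ratio and preserve the uniform law.

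Let $N=\lceil k^{3/2}\rceil$ and $k\to\infty$. By Kolmogorov's maximal inequality, with probability tending to one, the displacement of each walk stays within $k^{4/5}$ of its mean up to time $N$. Under $\D$ the walk then stays in one half of the cycle, unless it starts within $k^{4/5}$ of a sign change. Hence $|F^\D|\to1$ in probability.

Under $\D'$ the mean displacement makes about $\eps\sqrt k/2$ turns of the cycle. It spends a vanishing fraction of the time within $k^{4/5}$ of a sign change, so $F^{\D'}\to0$ in probability.

The output densities are continuous and equal $(\lambda/2)\PE e^{-\lambda|F|}$ at the origin. Their ratio there tends to $e^\lambda>e^{\beps}$. \qed

\section{Proofs for Section~\ref{sec:nonconvex}}
\subsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}
The measure $\nu$ is $\beta a$-strongly log-concave. By the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{bgl}, every $s$-Lipschitz function $\psi$ satisfies
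\[
\nu\big(e^{\psi-\nu(\psi)}\big)\le e^{s^2/(2\beta a)} .
\]
Write $\pi_\D\propto e^{-V}\nu$, where $V$ is $\beta c$-Lipschitz and $\nu(V)=0$. Then
\[
\int\frac{\dd\nu}{\dd\pi_\D}\,\dd\nu=\nu(e^V)\,\nu(e^{-V})\le e^\Lambda,\qquad
\int\Big(\frac{\dd\pi_\D}{\dd\nu}\Big)^2\dd\nu\le\nu(e^{-2V})\le e^{2\Lambda}.
\]
In particular, Assumption~\ref{ass:start} holds with $H=\Lambda$.

For adjacent datasets, $h=\log(\dd\pi_{\D'}/\dd\pi_\D)$ is $(2\beta c/m)$-Lipschitz. Put
\[
t^2=8\Lambda+8\log(N/\delta),\qquad\eps=4t\sqrt\Lambda/m,\qquad\mathsf G=\{|h-\nu(h)|\le\eps/2\}.
\]
Then $\nu(\mathsf G^c)\le2e^{-t^2/2}$. By the Cauchy--Schwarz inequality, both posteriors give $\mathsf G^c$ mass at most $\delta_1=\sqrt2\,e^{-\Lambda}(\delta/N)^2$.

Since $h$ oscillates by at most $\eps$ on $\mathsf G$, we have $\pi_{\D'}(\msb\cap\mathsf G)\,\pi_\D(\mathsf G)\le e^\eps\pi_\D(\msb)$ for every $\msb$. The posterior is therefore $(\eps,2\delta_1)$-DP. By Proposition~\ref{prop:mh}, Assumption~\ref{ass:flow} holds with $\delta_0=4\delta_1$, and $2\sqrt{Ne^H\delta_0}\le5\delta$.

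Theorem~\ref{thm:dimfree}(ii) and Proposition~\ref{prop:approx} now give the stated $\beps$, where $\sigma\le1$ absorbs the extra $\log2$. The second privacy parameter is at most $e^{\beps}\delta+5(1+e^{\beps})\delta\le11e^{\beps}\delta$. \qed

\end{document}
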